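# The best extension across a boundary: optimal generalized reflections and sharp constants on the half-line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized reflection estimators extend a regression across a boundary and then apply an interior estimator. We determine how good an extension can be, and whether reflection is the best way to extend. Measure a function in $L^p$ and its derivative of integer order $s\ge2$ in $L^q$. The smallest norm of an extension from the half-line to the line is then within absolute constants of $s^{-1/2}e^{4Gs/\pi}$, for all $1\le p,q\le\infty$, where $G$ is Catalan's constant. For $p=q=2$ and every $s$, Hestenes reflections with sufficiently many terms come arbitrarily close to the exact optimum. For general $p=q$, the best reflections miss it by a factor of order $s^{|1/p-1/2|}$. The same method determines the Landau–Kolmogorov constants of the half-line up to absolute constants, uniformly in both orders of differentiation. In the Gaussian white noise model, these results give the minimax risk for a jump in any derivative of order below $s$, again up to absolute constants. They also give the largest loss that a boundary can cause in estimating a linear combination of these derivatives.

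**Keywords:** Hestenes' extension; boundary correction; regression discontinuity; extension operators; Landau–Kolmogorov inequalities.

**JEL codes:** C13, C14. **AMS codes:** 46E35, 41A44, 62G08.

## 1 Introduction

A regression discontinuity (RD) design requires estimating a regression, or one of its derivatives, at a boundary. The usual tools are local polynomials (Cheng et al., 1997; Hahn et al., 2001) and weights optimized for a given estimand (Donoho, 1994; Armstrong and Kolesár, 2018; Gao, 2018). Mynbaev and Martins-Filho (2019) and Xie (2018) take another route. They continue the unknown function by the formula of Hestenes (1941),
$$f(-x)=\sum_j k_jf(w_jx),\qquad x>0,$$
after which an interior kernel can be used. One extension then serves every kernel, bandwidth and evaluation point.

These papers suggest the scale factors $w_j=j$ and $w_j=1/j$, and leave the best choice open. The natural criterion is the norm of the extension. Its action on $L^2$ controls the variance of the resulting estimators, and its action on the $s$-th derivative controls their bias. Two questions follow. How small can this norm be? Is anything lost by using only reflections?

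The first question has its own history in analysis. Burenkov and Gorbunov (1997) showed that the least norm of a Sobolev extension lies between two exponentials in $s$. For the half-line and $p=2$, Kalyabin (2002) described the optimal operator and proved that the logarithm of its norm is asymptotic to $4Gs/\pi$. Here $G=0.9159\ldots$, so that $e^{4G/\pi}=3.2099\ldots$ His argument uses Hilbert space structure. To our knowledge, even the base of the exponential has not been found for any other $p$, including the uniform norm relevant to Hestenes' setting. Recent exact results, such as Frank and Ivanisvili (2026), concern first-order spaces.

We answer both questions for norms that measure $f$ in $L^p$ and $f^{(s)}$ in $L^q$, with integer $s\ge2$.

* The best extension, linear or not, has norm of order $s^{-1/2}e^{4Gs/\pi}$, uniformly in $p$ and $q$ (Theorem 1).
* For $p=q=2$ and every $s$, the infimum over reflections with any number of terms equals the optimum over all extensions (Theorem 2).
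* For general $p=q$, reflections lose a factor of exact order $s^{|1/p-1/2|}$ (Theorem 3).
* In Hestenes' original setting of $s$ continuous derivatives, the infimum over reflections and scale factors approaching it are explicit (Theorem 4).

The method also settles the order of the best constant in $\|f^{(d)}\|_\infty\le K_{s,d}\|f\|_\infty^{1-d/s}\|f^{(s)}\|_\infty^{d/s}$ on the half-line. Landau (1913) and Matorin (1955) found it for $s=2$ and $s=3$. Schoenberg and Cavaretta (1970) characterized it for all $s$, without a formula. The general bounds known to us, those of Matorin (1955) and Stechkin (1967), are exponentially far apart when $d$ is proportional to $s$. Kalyabin (2004) solved the analogue with $L^2$ norms on the right. Theorem 5 covers all $p$ and $q$. In the classical case it gives, up to absolute constants,
$$K_{s,d}\asymp\Big(1+d\,(1-d/s)^3\Big)^{1/2}\prod_{j=1}^d\frac{\cos\big((j-1)\pi/2s\big)}{\sin(j\pi/2s)} .$$

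The proofs rest on the filter of Butterworth (1930). After damping at very low and very high frequencies, its impulse response behaves in every $L^p$ like a function of height $s^{-1/2}$ on an interval of length $s$. One function therefore yields nearly extremal extensions and nearly extremal test functions for all exponents. Theorem 2 has a separate source: the matrix inequality that governs the best Hilbert space extension is also Pick's criterion for the symbol of a reflection.

Section 2 studies extensions and reflections. Section 3 treats derivatives at the boundary and the estimation of jumps in white noise. Section 4 concludes. Supporting lemmas are proved in the Appendix.

## 2 Extensions and Hestenes reflections

Throughout, $s\ge2$ is an integer, $1\le p,q\le\infty$, and $p'$ is the conjugate exponent. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, are absolute. Put
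$$\Lambda_s=s^{-1/2}e^{4Gs/\pi}.$$

For $I=[0,\infty)$ or $\mathbb R$, let $W_{p,q}(I)$ consist of the functions with locally absolutely continuous $f^{(s-1)}$ and finite norm
$$\|f\|=\big(\|f\|_p^2+\|f^{(s)}\|_q^2\big)^{1/2}.$$
The *jet* of $f$ is $(f(0),\dots,f^{(s-1)}(0))$. Functions on the two half-lines join to an element of $W_{p,q}(\mathbb R)$ exactly when their jets agree. The optimal extension constant is
$$\tau_s(p,q)=\sup_{0\ne f\in W_{p,q}[0,\infty)}\ \inf\big\{\|F\|/\|f\|:\ F\in W_{p,q}(\mathbb R),\ F=f\text{ on }[0,\infty)\big\}.$$
Replacing $f$ by $f(t\,\cdot)$ multiplies $\|f^{(s)}\|_q/\|f\|_p$ by $t^{s+1/p-1/q}$. Hence $\tau_s$ is unchanged if the two terms of the norm receive arbitrary positive weights. Using their sum or maximum changes it by a factor of at most two.

A *reflection* is an extension $E$ of the form $Ef(-x)=\sum_jk_jf(w_jx)$, $x>0$, with finitely many distinct $w_j>0$ and real $k_j$ satisfying
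$$\sum_jk_j(-w_j)^d=1,\qquad d=0,\dots,s-1.\tag{1}$$
Let $\tau_s^H(p)$ be the infimum of the norms of reflections on $W_{p,p}$.

Put $\alpha=\pi/(2s)$ and $\lambda_l=e^{i\alpha(2l-s-1)}$. The Butterworth polynomial is
$$B(z)=\prod_{l=1}^s(1+\lambda_lz)=\sum_{j=0}^sb_jz^j .$$
Its zeros $-\lambda_l$ lie in the open left half-plane, and
$$B(z)=z^sB(1/z),\qquad B(z)B(-z)=1+(-z^2)^s,\qquad \frac{b_{j+1}}{b_j}=\frac{\cos j\alpha}{\sin (j+1)\alpha}\quad(0\le j<s).\tag{2}$$
The first two identities follow from the location of the zeros. The third follows by comparing coefficients in $(1-iz)B(ze^{i\alpha})=(1+iz)B(ze^{-i\alpha})$.

Write $B(i\omega)=(1+\omega^{2s})^{1/2}e^{i\theta(\omega)}$. On $(0,\infty)$ the phase $\theta$ increases strictly from $0$ to $s\pi/2$, and $\theta(\omega)+\theta(1/\omega)=s\pi/2$.

For $r>0$ define
$$V(r)=\frac{sr}{(1+r)^2},\qquad \nu(r)=1+\frac{sr^3}{(1+r)^4},\qquad \kappa_p(r)=r^{-1/p}\nu(r)^{1/p-1/2}.$$
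For functions on $[0,\infty)$, possibly complex valued, put
$$|f|_r=\frac{\|f\|_p}{\kappa_p(r)}+\frac{\|f^{(s)}\|_q}{\kappa_q(r)},\qquad \|g\|_{(r)}=\sup_{1\le t\le\infty}\frac{\|g\|_t+\|g^{(s)}\|_t}{\kappa_t(r)} .$$
Thus $|g|_r\le2\|g\|_{(r)}$. If $|f|_r$ and $\|g\|_{(r)}$ are finite, the derivatives of $f$ of order below $s$ are bounded and those of $g$ vanish at infinity. Integration by parts gives
$$[f,g]:=\sum_{j=0}^{s-1}(-1)^jf^{(j)}(0)g^{(s-1-j)}(0)=\int_0^\infty\big((-1)^sf^{(s)}g-fg^{(s)}\big).$$
Since $\kappa_t(r)\kappa_{t'}(r)=1/r$, Hölder's inequality yields
$$|[f,g]|\le r^{-1}|f|_r\,\|g\|_{(r)}.\tag{3}$$

### 2.1 The best extension

**Theorem 1.** *For all $s\ge2$ and $1\le p,q\le\infty$,*
$$c\Lambda_s\le\tau_s(p,q)\le C\Lambda_s .$$
*The upper bound is achieved by a linear operator. For $p=q$, one operator achieves it for all $p$.*

*Proof.* By the scaling remark we may use the norm $|\cdot|_1$ on each half-line. No dilation is needed when $p=q$.

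*Upper bound.* For $\zeta=e^{i\varphi}$ with $|\varphi|\le\pi$, Lemma 3 supplies $g_\zeta$ with jet $(1,\zeta,\dots,\zeta^{s-1})$ and $\|g_\zeta\|_{(1)}\lesssim B(1)e^{-cs\varphi^2}$. Define
$$Ef(-x)=\operatorname{Re}\frac1s\sum_{\zeta^s=1}\zeta\,[f,g_\zeta]\,g_\zeta(x),\qquad x>0.$$
For $\zeta^s=1$ we have $\zeta[f,g_\zeta]=\sum_j(-1)^jf^{(j)}(0)\zeta^{-j}$. For $d<s$, the $d$-th derivative at zero of the right side is therefore $(-1)^df^{(d)}(0)$, so $E$ is an extension. By (3) and Lemma 1(b),
$$|Ef(-\,\cdot)|_1\lesssim|f|_1\frac{B(1)^2}{s}\sum_{l\in\mathbb Z}e^{-cl^2/s}\lesssim\Lambda_s|f|_1 .$$

*Lower bound.* Take $f$ from Lemma 4 with $r=1$, so that $|f|_1\le 2\|f\|_{(1)}\lesssim1$. Let $F$ be any extension of $f$, and put $\check F(x)=F(-x)$ for $x\ge0$. By (3),
$$|\check F|_1\gtrsim|[\check F,f]|=\Big|\sum_{j=0}^{s-1}f^{(j)}(0)f^{(s-1-j)}(0)\Big|.\tag{4}$$
Lemma 4 gives $f^{(j)}(0)=A_j+e_j$, where $\sum|e_j|\lesssim1$ and $A_j$ is the coefficient of $u^j$ in $u^2(1-\eta u)^{-5}B(-u)$, with $\eta=10^{-3}$. As $|A_j|\lesssim B(1)$, the $e_j$ contribute $O(B(1))=o(\Lambda_s)$ to (4).

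On the unit circle, $B(\zeta)^2=\zeta^s|B(\zeta)|^2$. Cauchy's formula therefore gives
$$\sum_{j=0}^{s-1}A_jA_{s-1-j}=\frac{(-1)^{s-1}}{2\pi}\int_{-\pi}^{\pi}\frac{e^{5i\varphi}}{(1+\eta e^{i\varphi})^{10}}\,|B(e^{i\varphi})|^2\,d\varphi .$$
By Lemma 1(a) and (b), the mass of $|B|^2$ concentrates at $\varphi=0$, and the modulus of this expression is asymptotic to $(1+\eta)^{-10}\Lambda_s/2$. This proves the lower bound for $s$ above an absolute constant. For the remaining $s$, use $\tau_s\ge1$. □

### 2.2 The best reflection

Define the *symbol* of a reflection by $M(z)=\sum_jk_jw_j^z$. Condition (1) says that $M(d)=(-1)^d$ for $d=0,\dots,s-1$. Put
$$T_\sigma\phi(v)=\sum_jk_jw_j^\sigma\,\phi(v+\log w_j).$$
The map $f\mapsto e^{v/p}f(e^v)$ is an isometry from $L^p(0,\infty)$ onto $L^p(\mathbb R)$. It turns the reflected part of $E$ into $T_{-1/p}$, and its action on $f^{(s)}$ into $\pm T_{s-1/p}$. Consequently,
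$$\max_\sigma\|T_\sigma\|_{p\to p}\le\|E\|\le1+\max_\sigma\|T_\sigma\|_{p\to p},\qquad \sigma\in\{-1/p,\ s-1/p\}.\tag{5}$$
For the left inequality, apply $E$ to $f(t\,\cdot)$, where $f$ is smooth on $[0,\infty)$ with bounded support, and let $t\to0$ or $t\to\infty$. Every element of $C_c^\infty(0,\infty)$ occurs both as such an $f$ and as such an $f^{(s)}$.

The norm of $T_\sigma$ is $\sup_t|M(\sigma+it)|$ on $L^2$, and $\sum|k_j|w_j^\sigma$ on $L^1$ and $L^\infty$. Its norms on $L^p$ and $L^{p'}$ are equal.

Let $\gamma_j=\prod_{l=1}^j\cot l\alpha$, and let $\rho_s$ be the largest eigenvalue of the matrix
$$Q=\Big(\frac{\gamma_j\gamma_l}{\sin(j+l+1)\alpha}\Big)_{j,l=0}^{s-1}.$$

**Theorem 2.** *For every $s\ge2$,*
$$\tau_s^H(2)=\tau_s(2,2)=(1+\rho_s^2)^{1/2}.$$
*More precisely, for every $\tau>\tau_s(2,2)$ there is a reflection with $\|Ef\|_2\le\tau\|f\|_2$ and $\|(Ef)^{(s)}\|_2\le\tau\|f^{(s)}\|_2$ for all $f\in W_{2,2}[0,\infty)$. As $s\to\infty$, $\tau_s(2,2)\sim\Lambda_s/4$.*

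The reduction of $\tau_s(2,2)$ to a matrix problem, and the cotangent products, go back to Kalyabin (2002, 2004). Step 1 rederives what we need by the completion of squares familiar from linear-quadratic control. The main assertion is the first equality.

*Proof. Step 1: all extensions.* By (2), $\gamma_j=b_j\cos j\alpha=b_{j+1}\sin(j+1)\alpha$. Set $Q_{jl}=0$ when an index equals $-1$ or $s$. The addition formula for the sine gives $Q_{j-1,l}+Q_{j,l-1}=b_jb_l$ for $0\le j,l\le s$, except at $(0,0)$ and $(s,s)$, where the left side is zero. With $a(x)=(f(x),\dots,f^{(s-1)}(x))^\top$ and $D=d/dx$, this says
$$(B(D)f)^2=f^2+(f^{(s)})^2+D(a^\top Qa).$$
Integrating gives $\|f\|^2=a(0)^\top Qa(0)+\|B(D)f\|_2^2$. The equation $B(D)f=0$ has a decaying solution with any prescribed jet. Thus $a^\top Qa$ is the least squared norm of a function with jet $a$.

Let $J=\operatorname{diag}((-1)^j)$. It follows that $\tau_s(2,2)^2=1+\rho^2$, where $\rho$ is the least positive number for which $\rho^2Q-JQJ$ is positive semidefinite. Put $t_j=\tan((j+\frac12)\alpha)$. After a diagonal congruence, that condition reads
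$$\Big(\frac{\rho^2-(-1)^{j+l}}{t_j+t_l}\Big)_{j,l=0}^{s-1}\succeq0.\tag{6}$$

*Step 2: reflections.* Pick's theorem (Garnett, 1981, Ch. I) states the following. An analytic function on the right half-plane, bounded by $\rho$ and taking real values $y_j$ at distinct points $t_j>0$, exists if and only if the matrix $\big((\rho^2-y_jy_l)/(t_j+t_l)\big)$ is positive semidefinite.

Apply this to (6), and compose with $z\mapsto\tan(\alpha(z+\frac12))$. We obtain an analytic $M$ on $-\frac12<\operatorname{Re}z<s-\frac12$ with $|M|\le\rho$ and $M(j)=(-1)^j$ for $j=0,\dots,s-1$. Averaging $M(z)$ with $\overline{M(\bar z)}$ makes it real on the real axis.

With $z_0=(s-1)/2$ and small $\delta>0$, put
$$M_\delta(z)=e^{\delta z^2}M\big(z_0+(1-\delta)(z-z_0)\big).$$
This function is analytic, with Gaussian decay, on a wider strip. Fourier inversion and a shift of contour give $M_\delta(z)=\int\xi(v)e^{zv}dv$ with $\xi$ as in Lemma 5. On the original closed strip $|M_\delta|\le e^{\delta s^2}\rho$, and $M_\delta(j)\to(-1)^j$ as $\delta\to0$. Lemma 5 yields reflections for which $T_{-1/2}$ and $T_{s-1/2}$ have $L^2$ norm at most $\rho+o(1)$. Adding the squared norms on the two half-lines proves the two separate bounds, and hence $\tau_s^H(2)=\tau_s(2,2)$.

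*Step 3: evaluation.* Let $Z=(1/\sin(j+l+1)\alpha)_{j,l}$. The inversion formula for the Cauchy matrix $(1/(t_j+t_l))$ gives $(Z^{-1})_{jl}=u_jZ_{jl}u_l$, where
$$u_j=\frac{\prod_{l}\sin(j+l+1)\alpha}{\prod_{l\ne j}\sin(j-l)\alpha}=(-1)^{s-1-j}\gamma_j\gamma_{s-1-j}=(-1)^{s-1-j}\gamma_j^2 .$$
With $\Gamma=\operatorname{diag}(\gamma_j)$, we get $Z^{-1}JZJ=J(\Gamma^2Z)^2J$. The largest eigenvalue of the left side is $\rho^2$, and $\Gamma^2Z$ is similar to $Q=\Gamma Z\Gamma$. Hence $\rho=\rho_s$.

Testing $Q$ on the vector $(\gamma_j)$, and bounding $\rho_s$ by the trace, gives
$$\sum_j\gamma_j^2\le\rho_s\le\sum_j\frac{\gamma_j^2}{\sin(2j+1)\alpha}.$$
For each fixed $\delta>0$, (2) shows that $b_j/\max_lb_l$ is exponentially small in $s$ when $|j/s-\frac12|\ge\delta$. Since $\gamma_j=b_j\cos j\alpha$, both sums are asymptotic to $\frac12\sum b_j^2$. Parseval's identity and Lemma 1(b) finish the proof. □

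For example, $\rho_2=1+\sqrt2$ and $\rho_3=3+2\sqrt2$. The next theorem shows that reflections are optimal in order only for $p=2$.

**Theorem 3.** *For all $s\ge2$ and $1\le p\le\infty$, $\ \tau_s^H(p)\asymp s^{|1/p-1/2|}\Lambda_s$.*

The exponent is the one familiar from oscillating Fourier multipliers (Brenner et al., 1975). The contour integral below follows an idea of Stein (1970, Ch. VI).

*Proof.* Let $t=\max(p,p')$. By Lemma 1(b), the claim is that $\tau_s^H(p)\asymp B(1)^2s^{-1/t}$.

*Upper bound.* On $\mathbb C\setminus(-\infty,0]$ let
$$U(u)=\frac{16u}{(1+\sqrt u)^4}\,\frac{B(1)^2}{B(\sqrt u)^2}.$$
This function is analytic, satisfies $U(1)=1$, and is $O(|u|^{-s-1})$ at infinity. Apply Cauchy's formula to $u^dU(u)$ at $u=1$, and collapse the contour onto the cut. We obtain $\int\xi(v)e^{dv}dv=(-1)^d$ for $d=0,\dots,s-1$, where
$$\xi(v)=-\frac1\pi\,\frac{w}{1+w}\operatorname{Im}U(-w+i0),\qquad w=e^v .$$
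For $-1\le\sigma\le s$,
$$e^{\sigma v}\xi(v)=-\frac{B(1)^2}{\pi}\cdot\frac{w^{\sigma+1}}{(1+w)(1+w^s)}\cdot\operatorname{Im}\Big(\frac{16w}{(1+i\sqrt w)^4}e^{-2i\theta(\sqrt w)}\Big).$$
The middle factor is at most one and is log-concave in $v$, so its variation is at most two. The factor $16w(1+i\sqrt w)^{-4}$ and its derivative in $v$ are $O(e^{-|v|})$. Thus $\int|\xi|e^{\sigma v}dv\lesssim B(1)^2$.

For large $s$ and $|v|\ge2s^{-1/2}$, Lemma 1(e) shows that the second derivative of $\theta(e^{v/2})$ has modulus $\gtrsim se^{-|v|/2}$. Apply van der Corput's inequality (10) on intervals of unit length, and the trivial bound on $|v|\le2s^{-1/2}$. This gives
$$\sup_{y\in\mathbb R}\Big|\int\xi(v)e^{(\sigma+iy)v}dv\Big|\lesssim B(1)^2s^{-1/2}\sum_{l\ge0}e^{-3l/4}\lesssim B(1)^2s^{-1/2}.$$
For bounded $s$ this estimate follows from the $L^1$ bound. Lemma 5, the Riesz–Thorin theorem and (5) now give a reflection of norm $\lesssim B(1)^2s^{-1/t}$.

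*Lower bound.* Since $\tau_s^H\ge1$, we may assume $s\ge5$. Let $\tilde B$ and $\tilde\theta$ be the Butterworth polynomial and phase of order $s-3$. Put
$$P(w)=w\operatorname{Re}\big(\tilde B(i\sqrt w)^2\big)=w(1+w^{s-3})\cos2\tilde\theta(\sqrt w).$$
This is a polynomial of degree $s-2$, and $|P(-1)|=\frac12(\tilde B(1)^2+\tilde B(-1)^2)\gtrsim B(1)^2$. Let $\phi(v)=w^{1/p}P(w)/(1+w^s)$, with $w=e^v$. For any reflection, (1) gives
$$P(-1)=\sum_jk_jP(w_j)=(T_{-1/p}\phi)(0)+(T_{s-1/p}\phi)(0).\tag{7}$$
We have $|\phi(v)|\lesssim e^{-|v|}$. With (5), this settles the case $t=\infty$.

For $t<\infty$, Lemma 1(d) with $\mu=1/(2t)$ gives $|\phi'(v)|\lesssim ts\,e^{-|v|}(1+|v|^{-1/(2t)})$. Hence $\|\phi'\|_t\lesssim ts$. Apply $\|u\|_\infty^t\le t\|u\|_t^{t-1}\|u'\|_t$ to each of the two functions in (7). Since $T_\sigma$ commutes with differentiation, (5) yields
$$|P(-1)|\lesssim\|E\|(t^2s)^{1/t}\lesssim\|E\|s^{1/t}.\qquad\square$$

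### 2.3 A comparison with the usual scale factors

Hestenes (1941) and Xie (2018) also match the derivative of order $s$, so they impose (1) for $d=0,\dots,s$. On $C^s$ functions normed by $\max(\|f\|_\infty,\|f^{(s)}\|_\infty)$, such a reflection has norm
$$\mathcal N=\max\Big(\sum_j|k_j|,\ \sum_j|k_j|w_j^s\Big).$$
Epstein et al. (2022) showed that Chebyshev nodes minimize the first sum when the nodes lie in a bounded interval. The following equioscillation argument controls both sums.

**Theorem 4.** *Over reflections satisfying (1) for $d=0,\dots,s$, with any number of terms,*
$$\inf\mathcal N=\tfrac14\big(B(1)^2+B(-1)^2\big)\sim\tfrac14e^{4Gs/\pi}.$$
*The infimum is approached as $\delta\downarrow0$ by the $s+1$ scale factors given by $w_0=\delta$, $w_s=1/\delta$, and $\theta(\sqrt{w_j})=j\pi/2$ for $0<j<s$.*

*Proof.* The polynomial $P(w)=\operatorname{Re}(B(i\sqrt w)^2)=(1+w^s)\cos2\theta(\sqrt w)$ has degree $s$. Therefore
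$$\tfrac12\big(B(1)^2+B(-1)^2\big)=P(-1)=\sum_jk_jP(w_j)\le\sum_j|k_j|(1+w_j^s)\le2\mathcal N.$$
For the stated nodes and small $\delta$, the coefficient $k_j=\prod_{l\ne j}(1+w_l)/(w_l-w_j)$ has sign $(-1)^j$. Hence
$$P(-1)\ge\cos\big(2\theta(\sqrt\delta)\big)\sum_j|k_j|(1+w_j^s).$$
Also $w_{s-j}=1/w_j$, and uniqueness of the coefficients gives $k_{s-j}=k_j(-w_j)^s$. The two sums defining $\mathcal N$ are thus equal, and $2\mathcal N\to P(-1)$. The asymptotic value follows from Lemma 1(a) and (b). □

**Remark 1.** For $w_j=j$, $j=1,\dots,s+1$, we have $|k_{s+1}|=s+1$, so $\mathcal N\ge(s+1)^{s+1}$. The choice $w_j=1/j$ exchanges the two sums and has the same norm. Both choices are therefore superexponentially far from optimal. Already for $s=2$ they give $\mathcal N=65$, whereas the infimum is $3$.

## 3 Estimation of a jump discontinuity

### 3.1 Derivatives at the boundary

For $0\le d<s$, let $K_{s,d}(p,q)$ be the best constant in
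$$|f^{(d)}(0)|\le K\,\|f\|_p^{1-\beta}\|f^{(s)}\|_q^{\beta},\qquad\beta=\frac{d+1/p}{s+1/p-1/q},$$
for $f\in W_{p,q}[0,\infty)$. By translation, the left side may be replaced by $\|f^{(d)}\|_\infty$.

**Theorem 5.** *Let $t=(1-\beta)/p+\beta/q$. For all $s\ge2$, $0\le d<s$ and $1\le p,q\le\infty$,*
$$K_{s,d}(p,q)\asymp b_d\Big(\frac{s-d}{d+1}\Big)^{t}\Big(1+d\,(1-d/s)^3\Big)^{1/2-t}.$$

*Proof.* Put $r=r_d=b_{d+1}/b_d$. By (2), $r\asymp(s-d)/(d+1)$, and so $\nu(r)\asymp1+d(1-d/s)^3$. By dilation and homogeneity, the supremum of $|f^{(d)}(0)|$ subject to $\|f\|_p\le\kappa_p(r)$ and $\|f^{(s)}\|_q\le\kappa_q(r)$ equals
$$K_{s,d}(p,q)\,\kappa_p(r)^{1-\beta}\kappa_q(r)^\beta=K_{s,d}(p,q)\,r^{-t}\nu(r)^{t-1/2}.$$
It therefore suffices to prove
$$\sup\{|f^{(d)}(0)|:\ |f|_r\le1\}\asymp b_d.\tag{8}$$

*Upper bound.* Take $g_\zeta$ from Lemma 3 for $|\zeta|=r$. Then $[f,g_\zeta]$ is a polynomial in $\zeta$ whose coefficient of $\zeta^{s-1-d}$ is $(-1)^df^{(d)}(0)$. Cauchy's formula and (3) give
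$$|f^{(d)}(0)|\lesssim|f|_r\,\frac{r^{d-s}B(r)}{\sqrt{1+V(r)}}=|f|_r\,\frac{r^dB(1/r)}{\sqrt{1+V(1/r)}}\lesssim b_d|f|_r .$$
The last step is Lemma 1(c).

*Lower bound.* Suppose first that $d\ge3$, and take $f$ from Lemma 4. The ratios in (2) decrease, so $r^lb_{d-2-l}\le b_{d-2}$ for $0\le l\le d-2$. In particular $r^d\le r^2b_{d-2}$. With $\eta=10^{-3}$, Lemma 4 gives
$$|f^{(d)}(0)|\ge r^2b_{d-2}\Big(2-(1-\eta)^{-5}-36\,(3/2)^3\eta\Big)\ge\tfrac12r^2b_{d-2}\gtrsim b_d,$$
because $r_{d-2}\asymp r_{d-1}\asymp r_d$.

Now let $d\le2$ and $s\ge5$. For $j\le4$ we have $r_j\asymp s$ and $b_j\asymp s^j$, and the norms $|\cdot|_{r_j}$ are comparable. The function just used for the third derivative satisfies $|f'''(0)|\gtrsim s^3$. The upper bound, applied to its translates, gives $\|f^{(4)}\|_\infty\lesssim s^4$. Thus $|f'''|\gtrsim s^3$ on $[0,c/s]$. A finite difference of $f^{(d)}$ of order $3-d$ shows that $|f^{(d)}(x)|\gtrsim s^d$ at some point of that interval. The translate $f(x+\cdot)$ proves (8).

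For $s\le4$, use a fixed smooth function with bounded support and $f^{(d)}(0)\neq0$. □

### 3.2 Minimax risk and the price of a boundary

Consider the white noise model $dY(x)=m(x)\,dx+\varepsilon\,dW(x)$ on $I$, where $W$ is Brownian motion, $m\in W_{2,q}(I)$ and $\|m^{(s)}\|_q\le L$. It is the usual idealization of regression near a cutoff. There $\varepsilon^2$ is the error variance divided by the product of the sample size and the design density.

For a nonzero estimand $\ell(m)=\sum_{d<s}\ell_dm^{(d)}(0)$, let $R_I(\ell)$ be the minimax root mean squared error. It is determined by a modulus of continuity (Donoho, 1994):
$$R_I(\ell)\asymp\Omega_I(\ell):=\sup\{\ell(f):\ \|f\|_2\le\varepsilon,\ \|f^{(s)}\|_q\le L\}.\tag{9}$$
Indeed, testing $f$ against $-f$ gives the lower bound. For the upper bound, the Hahn–Banach theorem gives $\ell(f)=\int Kf+\psi(f^{(s)})$, with $\psi$ a functional on $L^q$ and $\varepsilon\|K\|_2+L\|\psi\|\le\Omega_I(\ell)$. One then uses the estimator $\int K\,dY$.

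**Corollary 1.** *Suppose this model is observed independently on each side of a cutoff, with unrelated regressions on the two sides. For $0\le d<s$, the minimax root mean squared error for the jump in the $d$-th derivative is within absolute constants of*
$$K_{s,d}(2,q)\,L^\beta\varepsilon^{1-\beta},\qquad\beta=\frac{d+1/2}{s+1/2-1/q},$$
*where the order of $K_{s,d}(2,q)$ is given by Theorem 5. In particular, $K_{s,0}(2,q)\asymp s^{1/2}$ for a jump in level, and $K_{s,1}(2,q)\asymp s^{3/2}$ for a kink.*

*Proof.* The risk for the jump lies between the one-sided risk and twice that risk. Apply (9) and Theorem 5. □

Now let $\int_{\mathbb R}K\,dY$ be an interior estimator, with $K\in L^2(\mathbb R)$. Its reflected version uses only data on $[0,\infty)$ and has the kernel
$$E^*K(x)=K(x)+\sum_j\frac{k_j}{w_j}K\Big(-\frac{x}{w_j}\Big),$$
which is the form used by Xie (2018).

**Corollary 2.** *In the white noise model above:*

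*(a) For all $s,q,L,\varepsilon$, $\ \sup_\ell R_{[0,\infty)}(\ell)/R_{\mathbb R}(\ell)\asymp\Lambda_s$.*

*(b) Let $q=2$ and $\tau>\tau_s(2,2)$. There is one reflection that multiplies the worst-case root mean squared error of every linear interior estimator by at most $\tau$, for all $\ell$, $L$ and $\varepsilon$. No rule that converts linear interior estimators into linear one-sided estimators can guarantee a factor below $\tau_s(2,2)$.*

*Proof.* (a) Let $\mathcal J_I\subset\mathbb R^s$ be the closure of the set of jets allowed in (9). These sets are symmetric convex bodies. By separation, $\sup_\ell\Omega_{[0,\infty)}(\ell)/\Omega_{\mathbb R}(\ell)$ is the least $t$ with $\mathcal J_{[0,\infty)}\subset t\mathcal J_{\mathbb R}$. Functions with equal jets can be joined at zero, so $t\asymp\tau_s(2,q)$. Apply Theorem 1.

(b) Take $E$ from Theorem 2. Then $\|E^*K\|_2\le\tau\|K\|_2$. The bias of $E^*K$ at $m$ equals that of $K$ at $Em$, and $Em/\tau$ belongs to the interior class. This proves the first assertion.

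For the second, the worst-case mean squared error of $\int K\,dY$ is $\varepsilon^2\|K\|_2^2+L^2\|\psi\|^2$, with $\psi$ of least norm in the representation following (9). Its minimum over $K$ is the squared dual norm of $\ell$ for the norm $(\varepsilon^{-2}\|f\|_2^2+L^{-2}\|f^{(s)}\|_2^2)^{1/2}$. After scaling, this norm induces the quadratic form $Q$ on jets for the half-line, and $Q+JQJ$ for the line. The largest ratio of the dual norms is $(1+\rho_s^2)^{1/2}$. □

## 4 Conclusions

For the two-term norms studied here, the best extension from the half-line has the same order, $s^{-1/2}e^{4Gs/\pi}$, whatever the exponents. In $L^2$, suitably chosen Hestenes reflections lose nothing against any other extension. In $L^p$ they lose a factor of order $s^{|1/p-1/2|}$, which is small next to the loss from the customary scale factors.

The exponential constant is the price of a correction that must serve every estimand at once. A single low-order jump is much cheaper, as Corollary 1 shows. The statistical results are proved for white noise, and we have not transferred them to random designs with constants uniform in $s$. It also remains open whether $\tau_s(p,q)/\Lambda_s$ converges outside the case $p=q=2$.

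## A Supporting lemmas

We use van der Corput's inequality (Stein, 1993, Ch. VIII, §1.2). If $\Phi$ is real and smooth, with $|\Phi''|\ge\mu>0$ on an interval, then on that interval
$$\Big|\int e^{i\Phi}\psi\Big|\lesssim\mu^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).\tag{10}$$

**Lemma 1.**

*(a) $|B(re^{i\varphi})|\le B(r)e^{-cV(r)\varphi^2}$ for $r>0$ and $|\varphi|\le\pi$.*

*(b) $B(1)=e^{2Gs/\pi+O(1/s)}$, and $\frac1{2\pi}\int_{-\pi}^\pi|B(e^{i\varphi})|^2d\varphi\sim\Lambda_s/2$.*

*(c) If $r=b_j/b_{j+1}$ with $0\le j<s$, then $B(r)\lesssim\sqrt{1+V(r)}\,b_jr^j$.*

*(d) For $0<\mu\le\frac14$,*
$$|\theta'(\omega)|\le S(\omega):=\sum_l|i\omega+\lambda_l|^{-1}\lesssim\frac{s}{\mu(1+|\omega|)}\big(1+\big||\omega|-1\big|^{-\mu}\big).$$

*(e) There is an absolute $s_0$ such that, for $s\ge s_0$, $\omega>0$ and $|\log\omega|\ge s^{-1/2}$,*
$$|\theta''(\omega)|\gtrsim\frac{s\omega}{(1+\omega)^4},\qquad\Big|\Big(\omega\frac d{d\omega}\Big)^2\theta(\omega)\Big|\gtrsim V(\omega).$$

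*Proof.* (a) The real factors of $B$ are $1+2az+z^2$ with $a=\operatorname{Re}\lambda_l>0$, and possibly $1+z$, for which we set $a=1$. Expanding the squared modulus of such a factor $F$ gives
$$\frac{|F(re^{i\varphi})|^2}{F(r)^2}\le1-\frac{2ar(1-\cos\varphi)}{(1+r)^2}.$$
Multiply these inequalities and use $\sum\operatorname{Re}\lambda_l=b_1=1/\sin\alpha\ge2s/\pi$.

(b) The arguments $\varphi_l$ of the $\lambda_l$ are the midpoints of $s$ equal subintervals of $[-\pi/2,\pi/2]$. For $|\varphi|\le\pi/4$,
$$\log|B(e^{i\varphi})|^2=2\sum_l\log\Big(2\cos\frac{\varphi+\varphi_l}2\Big).$$
The midpoint rule and $\int_{-\pi/2}^{\pi/2}\log(2\cos(u/2))\,du=2G$ give the first claim. The displayed function is even. Its second derivative at zero is $-2s/\pi+O(1)$, and its third derivative is $O(s)$. Laplace's method, with (a) for domination, shows that the mean of $|B|^2$ is asymptotic to $B(1)^2/(2\sqrt s)$.

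(c) The probabilities $b_lr^l/B(r)$ have a mode at $j$, by (2). The variance of this distribution is $\sum_l r\lambda_l/(1+r\lambda_l)^2\le2V(r)$. By Chebyshev's inequality, the largest probability is $\gtrsim(1+V(r))^{-1/2}$.

(d) The first inequality follows from $B'/B=\sum_l(z+\lambda_l)^{-1}$. Next, $|i\omega+\lambda_l|\ge\max(\operatorname{Re}\lambda_l,||\omega|-1|)$, which suffices for $|\omega|\ge2$. Otherwise bound this maximum below by $(\operatorname{Re}\lambda_l)^{1-\mu}||\omega|-1|^\mu$, and use $\sum_l(\sin(2l-1)\alpha)^{\mu-1}\lesssim s/\mu$.

(e) The power sums of the $\lambda_l$ are real, and $\sum_l\lambda_l^n=\sin(n\pi/2)/\sin n\alpha$ for odd $n$. Expanding $\log B$ gives
$$\theta(\omega)=\sum_{n\text{ odd}}\frac{\omega^n}{n\sin n\alpha},\qquad0<\omega<1.$$
The terms with $n<2s$ are positive, and $|\sin n\alpha|\ge1/s$ for all odd $n$. For $\omega\le e^{-1/\sqrt s}$, the terms with $n>2s$ contribute at most
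$$s\omega\sum_{n>2s}ne^{-(n-3)/\sqrt s}=o(1)\,\omega$$
to either $\theta'$ or $\theta''$. Keeping the terms $n=1$ and $n=3$ gives $\theta'\ge s/2$ and $\theta''\ge s\omega/3$ for large $s$. This proves both claims for $\omega<1$.

For $\omega>1$, differentiate $\theta(\omega)=s\pi/2-\theta(1/\omega)$. This gives $\theta''(\omega)\le-s/\omega^3$. It also shows that $(\omega\,d/d\omega)^2\theta$ only changes sign under $\omega\mapsto1/\omega$. □

**Lemma 2.** *Let $r>0$ and $a(u)=u^2/(1+u)^5$. Let $h$ vanish on $(-\infty,0]$ and have Laplace transform $H(z)=a(z/r)/(rB(z))$. Then $h\in C^{s+1}(\mathbb R)$ and $\|h\|_{(r)}\lesssim1$.*

*Proof.* Smoothness follows from $H(z)=O(|z|^{-s-3})$. Let $g$ be $h$ or $h^{(s)}$. Its Fourier transform is $\hat g(\omega)=r^{-1}a(i\omega/r)F(\omega)$, where $F$ is $1/B(i\omega)$ or $(i\omega)^s/B(i\omega)$. On each half-line, $|F|$ is monotone and at most one, and the phase of $F$ is $-\theta$ plus a constant. Put $A(u)=\min(u^2,u^{-3})$. By Hölder's inequality it suffices to prove
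$$\|g\|_\infty\lesssim\nu(r)^{-1/2},\qquad\|g\|_1\lesssim r^{-1}\nu(r)^{1/2}.$$

*The uniform bound.* Split the inversion integral into dyadic blocks $t\le|\omega|\le2t$. On a block, the supremum and variation of $r^{-1}a(i\omega/r)|F(\omega)|$ are $\lesssim r^{-1}A(t/r)$. Take the better of the trivial bound and (10), using Lemma 1(e). The block then contributes at most a constant times
$$r^{-1}A(t/r)\,t\,\nu(t)^{-1/2}.$$
The excluded neighborhoods of $\pm1$ have length $O(s^{-1/2})$ and satisfy the same bound. For $s<s_0$ the trivial bound alone suffices.

With $u=t/r$ we have $\nu(r)/\nu(t)\le\max(u^{-3},u)$. The sum of $uA(u)\max(u^{-3/2},u^{1/2})$ over the blocks is bounded. This proves the uniform bound.

*The $L^1$ bound.* For any real $x_0$, the Cauchy–Schwarz inequality and Plancherel's theorem give the Carlson–Beurling inequality
$$\|g\|_1^2\lesssim\|\hat g\|_2\,\|(e^{i\omega x_0}\hat g)'\|_2 .$$
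Here $\|\hat g\|_2\lesssim r^{-1/2}$. Differentiating $a(i\omega/r)$ contributes $O(r^{-3/2})$ to the second factor. It remains to choose $x_0$ so that
$$\big\|A(|\omega|/r)\,(e^{i\omega x_0}F)'\big\|_2\lesssim r^{-1/2}\nu(r).\tag{11}$$
For the two choices of $F$, $|F'/F|$ is at most $S(\omega)$ and $S(\omega)/|\omega|$, respectively. Put $\chi(\omega)=1+||\omega|-1|^{-1/4}$.

If $r\ge1$, take $x_0=0$. Lemma 1(d) gives $|F'|\lesssim s\chi/(1+\omega^2)$. The left side of (11) is then $\lesssim sr^{-3/2}\lesssim r^{-1/2}\nu(r)$.

If $r<1$, take $x_0=b_1\le s$. Since $\sum\lambda_l^2=0$, we have $|B'(i\omega)/B(i\omega)-b_1|\lesssim s\omega^2$ for $|\omega|\le\frac12$. On the same range, $s|\omega|^{s-1}\le1$. Using Lemma 1(d) as well, we get $|(e^{i\omega x_0}F)'|\lesssim(1+s\omega^2)\chi$ for all $\omega$ and both choices of $F$. The left side of (11) is then $\lesssim r^{1/2}(1+sr^2)\lesssim r^{-1/2}\nu(r)$. □

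**Lemma 3.** *For $\zeta=re^{i\varphi}$ with $r>0$ and $|\varphi|\le\pi$, there is a function $g_\zeta$ on $[0,\infty)$ with jet $(1,\zeta,\dots,\zeta^{s-1})$ and*
$$\|g_\zeta\|_{(r)}\lesssim B(r)e^{-cV(r)\varphi^2}.$$

*Proof.* Fix $r$ and write $V=V(r)$. Let $N(z)$ be the infimum of $\|g\|_{(r)}$ over functions with jet $(1,z,\dots,z^{s-1})$. It is a norm of a vector-valued polynomial, so $\log N$ is subharmonic.

Let $r/2\le|z|\le2r$. If $\operatorname{Re}z>0$, take $h$ from Lemma 2 and put
$$g(x)=\frac1{H(z)}\int_0^\infty h(x+y)e^{-zy}dy .$$
Integration by parts shows that $g$ has the required jet. By Minkowski's inequality, $\|g\|_{(r)}\lesssim r|B(z)|/\operatorname{Re}z$.

If $\operatorname{Re}z<0$, take $g(x)=e^{zx}$. Then
$$\|g\|_{(r)}\lesssim\nu(r)^{1/2}\max(1,|z|^s)\,r/|\operatorname{Re}z|.$$
Here $\nu(r)\le1+V$ and $\max(1,|z|^s)\le|B(i|z|)|\le B(|z|)e^{-cV}$. In both cases, Lemma 1(a) gives
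$$N(z)\lesssim\frac r{|\operatorname{Re}z|}\,B(|z|)\,e^{-cV(\arg z)^2}.\tag{12}$$
This proves the lemma for $|\varphi|\le\pi/4$.

For the other angles, put $\delta=1/(4+4V)$ and consider the circle $|z-\zeta|=\delta r$, on which $|\arg z|\ge\frac12$. Let $n=0$ if $r\le1$, and $n=s$ otherwise. For $|t/r-1|\le\delta$,
$$\Big|\frac{tB'(t)}{B(t)}-n\Big|=\Big|\sum_l\frac{t\lambda_l}{1+t\lambda_l}-n\Big|\lesssim s\min(r,1/r)\lesssim V .$$
Hence $B(|z|)\,|r/z|^n\lesssim B(r)$ on the circle. By Jensen's formula, the mean of $\log|\operatorname{Re}z|$ on it is at least $\log(\delta r/2)$.

Apply the sub-mean inequality to the subharmonic function $\log(N(z)|r/z|^n)$, and use (12). We obtain $N(\zeta)\lesssim(1+V)e^{-cV}B(r)$, which gives the claim after decreasing $c$. □

**Lemma 4.** *Let $\eta=10^{-3}$ and $r>0$. There is a real function $f$ on $[0,\infty)$ with $\|f\|_{(r)}\lesssim1$ such that, for $0\le d<s$,*
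$$f^{(d)}(0)=r^2\sum_{l=0}^{d-2}\binom{l+4}4(\eta r)^l(-1)^{d-l}b_{d-2-l}+e_d,\qquad|e_d|\le36\,\eta^{-2}\Big(\frac{3\eta r}2\Big)^d .$$
*An empty sum is zero.*

*Proof.* With $H$ as in Lemma 2, put
$$\Psi(z)=H(z)\Big(\frac{z+r}{z-\eta r}\Big)^5=\frac{r^2z^2}{(z-\eta r)^5B(z)} .$$
On the imaginary axis, the factor multiplying $H$ is the Fourier transform of a real measure of total variation at most $(2+1/\eta)^5$. So the inverse Fourier transform $\psi$ of $\Psi(i\omega)$ is real, and its restriction to $[0,\infty)$ satisfies $\|\psi\|_{(r)}\lesssim1$.

For $x\ge0$, $\psi(x)$ is the sum of the residues of $\Psi(z)e^{zx}$ at the points $-\lambda_l$. Therefore $\psi^{(2s)}=(-1)^{s+1}\psi$ there. The function $f=\psi^{(s)}$ thus satisfies $\|f\|_{(r)}=\|\psi\|_{(r)}$.

By the residue theorem, $f^{(d)}(0)$ is the coefficient of $z^{-d-1}$ in the expansion of $z^s\Psi(z)$ at infinity, minus the residue of $z^{s+d}\Psi(z)$ at $\eta r$. By (2),
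$$z^s\Psi(z)=r^2z^{-3}(1-\eta r/z)^{-5}\big(B(-1/z)+O(z^{-2s})\big),$$
which gives the stated sum. The maximum principle gives $|z^s/B(z)|\le1$ on the right half-plane. Integrating over $|z-\eta r|=\eta r/2$ then bounds the residue by $36\eta^{-2}(3\eta r/2)^d$. □

**Lemma 5.** *Let $\xi\in C^2(\mathbb R)$ be real. Suppose that $e^{\sigma v}\xi^{(l)}(v)$ decays exponentially as $|v|\to\infty$, for $l\le2$ and every $\sigma\in[-1/p,s-1/p]$. Put $M(z)=\int\xi(v)e^{zv}dv$, and let $\delta>\max_{0\le d<s}|M(d)-(-1)^d|$. Then there is a reflection such that, for $\sigma\in\{-1/p,s-1/p\}$,*
$$\sum_j|k_j|w_j^\sigma\le\int|\xi|e^{\sigma v}dv+C_s\delta,\qquad\sup_t\Big|\sum_jk_jw_j^{\sigma+it}\Big|\le\sup_t|M(\sigma+it)|+C_s\delta,$$
*where $C_s$ depends only on $s$.*

*Proof.* For $\Delta>0$, Poisson summation gives
$$\Delta\sum_{j\in\mathbb Z}\xi(j\Delta)e^{j\Delta z}=\sum_{l\in\mathbb Z}M(z+2\pi il/\Delta).$$
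For this fixed $\xi$, $M(\sigma+it)=O((1+t^2)^{-1})$. Hence all terms on the right, apart from the one nearest the real axis, sum to $O(\Delta^2)$, uniformly in $t$. Moreover, $\Delta\sum_j|\xi(j\Delta)|e^{\sigma j\Delta}$ tends to $\int|\xi|e^{\sigma v}dv$ as $\Delta\to0$.

Take $\Delta$ small and truncate the absolutely convergent series on the left. We obtain a finite sum that satisfies both bounds with error $\delta$, and satisfies (1) with errors below $\delta$. Remove the latter errors by adding terms at the nodes $1,\dots,s$. The Vandermonde matrix is invertible, so the added coefficients are at most $\delta$ times a constant depending only on $s$. □

## References

Armstrong, T. B., Kolesár, M., 2018. Optimal inference in a class of regression models. Econometrica 86, 655–683.

Brenner, P., Thomée, V., Wahlbin, L. B., 1975. Besov Spaces and Applications to Difference Methods for Initial Value Problems. Lecture Notes in Mathematics 434. Springer.

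Burenkov, V. I., Gorbunov, A. L., 1997. Sharp estimates for the minimal norm of extension operators for Sobolev spaces. Izvestiya: Mathematics 61, 1–43.

Butterworth, S., 1930. On the theory of filter amplifiers. Experimental Wireless and the Wireless Engineer 7, 536–541.

Cheng, M.-Y., Fan, J., Marron, J. S., 1997. On automatic boundary corrections. The Annals of Statistics 25, 1691–1708.

Donoho, D. L., 1994. Statistical estimation and optimal recovery. The Annals of Statistics 22, 238–270.

Epstein, C. L., Fryklund, F., Jiang, S., 2022. An accurate and efficient scheme for function extensions on smooth domains. arXiv:2206.11318.

Frank, R. L., Ivanisvili, P., 2026. The sharp extension norm for a planar sector. arXiv:2606.18136.

Gao, W. Y., 2018. Minimax linear estimation at a boundary point. Journal of Multivariate Analysis 165, 262–269.

Garnett, J. B., 1981. Bounded Analytic Functions. Academic Press.

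Hahn, J., Todd, P., Van der Klaauw, W., 2001. Identification and estimation of treatment effects with a regression-discontinuity design. Econometrica 69, 201–209.

Hestenes, M. R., 1941. Extension of the range of a differentiable function. Duke Mathematical Journal 8, 183–192.

Kalyabin, G. A., 2002. Best extension operators for Sobolev spaces on the half-line. Functional Analysis and Its Applications 36, 106–113.

Kalyabin, G. A., 2004. Sharp constants in inequalities for intermediate derivatives (the Gabushin case). Functional Analysis and Its Applications 38, 184–191.

Landau, E., 1913. Einige Ungleichungen für zweimal differentiierbare Funktionen. Proceedings of the London Mathematical Society 13, 43–49.

Matorin, A. P., 1955. On inequalities between the maxima of the absolute values of a function and its derivatives on a half-line. Ukrainskii Matematicheskii Zhurnal 7, 262–266.

Mynbaev, K., Martins-Filho, C., 2019. Unified estimation of densities on bounded and unbounded domains. Annals of the Institute of Statistical Mathematics 71, 853–887.

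Schoenberg, I. J., Cavaretta, A., 1970. Solution of Landau's problem concerning higher derivatives on the halfline. Technical Summary Report 1050, Mathematics Research Center, University of Wisconsin.

Stechkin, S. B., 1967. Inequalities between upper bounds of the derivatives of an arbitrary function on the half-line. Mathematical Notes 1, 442–447.

Stein, E. M., 1970. Singular Integrals and Differentiability Properties of Functions. Princeton University Press.

Stein, E. M., 1993. Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press.

Xie, S., 2018. Estimation of jump discontinuities in regression: a generalized reflection approach. Working Paper 18-04, Department of Economics, University of Colorado Boulder.
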